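\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Gaussian Bound for the Largest of Correlated Student's $t$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Orabona15} reduces the tail of one Student's $t$-statistic to a Gaussian tail through the substitution $z=\sqrt{\nu\log(1+x^2/\nu)}$. I ask whether this can be done for the largest of many correlated $t$-statistics $T_j$, each with its own variance estimate. For normal data with a covariance of rank $d$, where $2\le d\le\nu$, I prove that for all $a>0$
\[
P\Big[\max_j T_j>a\Big]\le P\Big[\max_j Z_j>\sqrt{(\nu+1-d)\log(1+a^2/\nu)}\Big],
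\]
where the $Z_j$ are the statistics computed with the true variances. The constant $\nu+1-d$ is optimal, and at every $a$ the worst case is Hotelling's $T^2$. The proof goes through a geometric inequality: on average, a Gaussian matrix does not enlarge a union of equal spherical caps. I deduce a bound valid in every rank and an extension to maxima of Conjecture~1 of \citet{AuerCF02}.
\end{abstract}

Throughout, $\theta_N$ is uniform on the unit sphere of $\R^N$ and $\chi_k^2$ is chi-square with $k$ degrees of freedom, both independent of everything else, and $\hat x=x/|x|$.

Everything rests on one lemma. It says that a certain random ellipse enters a half-space in a direction that is uniform on a cap.

\begin{lemma}
\label{lemma:entry}
Let $N\ge2$, $0<u<1$ and $0<\mu\le1$. Let $\theta,w$ be independent and uniform on the unit sphere of $\R^N$, and set
\[
y=\sqrt{\mu}\,w,\qquad D=(I-yy^\top)^{1/2},\qquad z(t)=\frac{D\theta}{u}\cos t+y\sin t~.
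\]
For a unit vector $v$, let $A_v$ be the event $\ip{\theta}{Dv}>u|Dv|$. Almost surely, the set $\{t\in(-\frac\pi2,\frac\pi2):\ip{z(t)}{v}>1\}$ is nonempty exactly on $A_v$. It is then an open interval, and its left endpoint $\tau_v$ satisfies $\ip{z(\tau_v)}{v}=1$. Moreover, for every bounded measurable $h$,
\begin{equation}
\label{eq:entry}
\E\big[h(\hat z(\tau_v));A_v\big]=\E\big[h(\theta);\ip{\theta}{v}>u\big]~.
\end{equation}
\end{lemma}
\begin{proof}
Put $x=D\theta/u$, $p=\ip{x}{v}$ and $q=\ip{y}{v}$. Almost surely $|q|<1$. Since $|Dv|^2=1-q^2$, the event $A_v$ means that $p>0$ and $p^2+q^2>1$. The function $\ip{z(t)}{v}=p\cos t+q\sin t$ is less than $1$ at $\pm\frac\pi2$. In between, it never exceeds $|q|$ if $p\le0$, and it is unimodal with maximum $\sqrt{p^2+q^2}$ if $p>0$. This proves the first claims. It also shows that there is one upcrossing of the level $1$ on $A_v$, and none otherwise.

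Both sides of \eqref{eq:entry} define measures on the sphere that are invariant under the orthogonal maps fixing $v$. So we may assume that $h(e)=\psi(\ip{e}{v})$ with $\psi\ge0$. Writing $g$ for the density of a coordinate of $\theta$, we have to show that
\begin{equation}
\label{eq:radial}
\E\big[\psi(1/|z(\tau_v)|);A_v\big]=\int_u^1\psi(s)g(s)\,ds~.
\end{equation}
The left side does not depend on $v$, so we take $v$ uniform and independent of $(\theta,w)$.

Fix $(\theta,w)$ for the moment, and let $c=\ip{\theta}{w}$ and $\lambda=\lambda(t)=|z(t)|^2$. We have $|x|^2=(1-\mu c^2)/u^2$, $|y|^2=\mu$ and $\ip{x}{y}=\sqrt{\mu(1-\mu)}\,c/u$. The Gram matrix of $(z,z')$ has the same trace and determinant as that of $(x,y)$, hence
\[
\lambda+|z'|^2=\frac{1-\mu c^2}{u^2}+\mu,\qquad
\delta:=\lambda|z'|^2-\ip{z}{z'}^2=\frac{\mu(1-c^2)}{u^2}~.
\]
Eliminating $|z'|^2$ gives
\begin{equation}
\label{eq:quadratic}
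\ip{z}{z'}^2=(u^{-2}-\lambda)(\lambda-\mu)-\mu u^{-2}(\lambda-1)c^2~.
\end{equation}
For $\lambda>1$, write the right side as $K(\kappa-c^2)$, where
\[
K=\mu u^{-2}(\lambda-1)>0,\qquad \kappa=(u^{-2}-\lambda)(\lambda-\mu)/K~.
\]
The function $\lambda(t)$ is a constant plus a sinusoid of period $\pi$, and $\lambda(\pm\frac\pi2)=\mu\le1$. Since $\lambda'=2\ip{z}{z'}$, its extreme values are the roots of the quadratic in \eqref{eq:quadratic}. Thus a value $\lambda>1$ is never taken if $c^2>\kappa$. If $c^2<\kappa$, it is taken twice in $(-\frac\pi2,\frac\pi2)$, once with each sign in $\ip{z}{z'}=\pm\sqrt{K(\kappa-c^2)}$.

Now let $\lambda(t)>1$ and $s=\lambda^{-1/2}$. The density of $\ip{z(t)}{v}$ at $1$ is $s\,g(s)$. Given $\ip{z(t)}{v}=1$, we have $v=z/\lambda+\sqrt{1-1/\lambda}\,\zeta$, with $\zeta$ uniform on the unit sphere of $z^\perp$. The component of $z'$ in $z^\perp$ has length $\sqrt{\delta/\lambda}$. So $\ip{z'}{v}$ is conditionally distributed as
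\[
s^2\big(\ip{z}{z'}+\sqrt{K}\,\eta\big),\qquad \eta=\xi\sqrt{1-c^2},
\]
where $\xi$ is a coordinate of $\theta_{N-1}$. Rice's formula for upcrossings, which here is the area formula for the map $(t,\zeta)\mapsto v$, shows that the conditional expectation of the variable in \eqref{eq:radial} is
\[
\int_{\{t:\lambda(t)>1\}}\psi(s)\,g(s)\,s^3\;\E_\xi\big(\ip{z}{z'}+\sqrt{K}\,\eta\big)_+\,dt~.
\]
We pass from $t$ to $s$, using $|ds/dt|=s^3|\ip{z}{z'}|$. The two preimages of $s$ are combined through the identity $\E(Y+1)_++\E(Y-1)_+=\E\max(1,|Y|)$, valid for symmetric $Y$. After averaging over $(\theta,w)$, the left side of \eqref{eq:radial} becomes
\[
\int_0^1\psi(s)g(s)\,Q(\kappa)\,ds,\qquad
Q(\kappa)=\E\left[\max\Big(1,\frac{|\eta|}{\sqrt{\kappa-c^2}}\Big);\,c^2<\kappa\right]~.
\]
Here $\kappa$ is a nonrandom function of $s$, and it is positive exactly when $s>u$. Clearly $Q(\kappa)=0$ for $\kappa\le0$, so it remains to show that $Q(\kappa)=1$ for $\kappa>0$.

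The pair $(c,\eta)$ is distributed as two coordinates of $\theta_N$. Hence, given $c^2+\eta^2=\rho^2$, it is uniform on a circle. If $\rho^2\le\kappa$, then almost surely $c^2<\kappa$ and the maximum equals $1$. If $\rho^2>\kappa$, the maximum is its second term. As $c$ has conditional density $1/(\pi\sqrt{\rho^2-c^2})=1/(\pi|\eta|)$, the conditional expectation is then
\[
\int_{-\sqrt\kappa}^{\sqrt\kappa}\frac{dc}{\pi\sqrt{\kappa-c^2}}=1~.\qedhere
\]
\end{proof}

From now on, $f$ is a function on the subsets of $\{1,\dots,m\}$ with $f(\emptyset)=0$. We assume it is submodular, that is, $f(S\cup\{j\})-f(S)$ is nonincreasing in $S\not\ni j$. For $N\ge2$, $u>0$ and nonzero vectors $x=(x_1,\dots,x_m)$ in $\R^N$, let
\[
\Psi_N^u(x)=\E f\big(\{j:\ip{\theta_N}{\hat x_j}>u\}\big)~.
\]
The main example is $f(S)=\mathbf 1\{S\ne\emptyset\}$, for which $\Psi_N^u$ is the measure of a union of caps. The function $\Psi_N^u$ is continuous and depends only on the Gram matrix. It is therefore defined for nonzero vectors of any Euclidean space, provided they span at most $N$ dimensions.

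The second lemma bounds a union by counting entrances along a curve, an idea that I take from the treatment of Naiman's inequality in \citet{JohnstoneS89}.

\begin{lemma}
\label{lemma:step}
Let $\ell,N\ge2$, and let $x_1,\dots,x_m\in\R^\ell$ be nonzero vectors spanning at most $N$ dimensions. If $\Pi$ is the orthogonal projection on a uniformly random hyperplane through the origin, then $\E\Psi_N^u(\Pi x)\le\Psi_N^u(x)$ for all $u>0$.
\end{lemma}
\begin{proof}
We start by showing that, for unit vectors $v_1,\dots,v_m\in\R^N$ and $D$ as in Lemma~\ref{lemma:entry},
\begin{equation}
\label{eq:rankone}
\E\Psi_N^u(Dv)\le\Psi_N^u(v)~.
\end{equation}
Both sides vanish for $u\ge1$, so let $u<1$. By continuity we may take the $v_j$ distinct. For a unit vector $e$, define
\[
S_j(e)=\{i:\ip{e}{v_i}>\ip{e}{v_j}\},\qquad h_j(e)=f(S_j(e)\cup\{j\})-f(S_j(e))~.
\]
Let $S$ be the set of those $j$ for which $A_{v_j}$ occurs. List its elements by increasing $\tau_j=\tau_{v_j}$, breaking ties arbitrarily. If $j\in S$ and $i\in S_j(\hat z(\tau_j))$, then $\ip{z(\tau_j)}{v_i}>1$, so $i\in S$ and $\tau_i<\tau_j$. Thus the predecessors of $j$ in the list include $S_j(\hat z(\tau_j))$. Adding the elements of $S$ one at a time and using submodularity, we get $f(S)\le\sum_{j\in S}h_j(\hat z(\tau_j))$. By Lemma~\ref{lemma:entry},
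\[
\E\Psi_N^u(Dv)=\E f(S)\le\E\sum_{j:\ip{\theta}{v_j}>u}h_j(\theta)~.
\]
The numbers $\ip{\theta}{v_j}$ are almost surely distinct. Taken in their decreasing order, the last sum telescopes to $f(\{j:\ip{\theta}{v_j}>u\})$. This proves \eqref{eq:rankone}.

Next, let $k=\min(\ell,N)$, and let $V\subseteq\R^\ell$ be a $k$-dimensional subspace containing the $x_j$. Let $y$ be the projection on $V$ of the uniform unit normal of the hyperplane. Then
\[
\ip{\Pi x_i}{\Pi x_j}=\ip{x_i}{x_j}-\ip{y}{x_i}\ip{y}{x_j}=\ip{Dx_i}{Dx_j},\qquad D=(I-yy^\top)^{1/2}~.
\]
Given $|y|^2=\mu\in(0,1]$, the direction of $y$ is uniform in $V$. So \eqref{eq:rankone}, used in $V$, gives $\E\Psi_k^u(\Pi x)\le\Psi_k^u(x)$ for all $u>0$. Finally, on vectors spanning at most $k$ dimensions we have $\Psi_N^u=\E_\beta\Psi_k^{u/\beta}$, where $\beta$ is the length of the projection of $\theta_N$ on $\R^k$. Averaging over $\beta$ finishes the proof.
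\end{proof}

Iterating this lemma gives the geometric inequality. The closest earlier result that I know is for convex cones, whose conic intrinsic volumes are preserved on average by a square Gaussian matrix; see \citet[Theorem~3.5]{GotzeKZ19} and \citet{AmelunxenLW17}. With the spherical Steiner formula, that result says that, for unions and $n=N$, the inequality below becomes an equality as the $v_j$ fill a spherically convex set. Here the $v_j$ are arbitrary.

\begin{theorem}
\label{theo:caps}
Let $N\ge2$ and $1\le n\le N$. Let $G$ be an $n\times N$ matrix of independent standard normal variables. For all unit vectors $v_1,\dots,v_m\in\R^N$ and all $u>0$,
\[
\E\Psi_N^u(Gv_1,\dots,Gv_m)\le\Psi_N^u(v_1,\dots,v_m)~.
\]
\end{theorem}
\begin{proof}
Embed $\R^N$ in $\R^L$ with $L>N$, and apply Lemma~\ref{lemma:step} successively with $\ell=L,L-1,\dots,n+1$. The composition of these projections is the projection on a uniformly random $n$-dimensional subspace. We realize this subspace as the row space of an $n\times L$ standard Gaussian matrix $H$ whose first $N$ columns form $G$. The projected vectors have the same Gram matrix as the vectors $(HH^\top)^{-1/2}Gv_j$. As $\Psi_N^u$ is scale invariant,
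\[
\E\Psi_N^u\big((HH^\top/L)^{-1/2}Gv\big)\le\Psi_N^u(v)~.
\]
When $L\to\infty$ we have $HH^\top/L\to I$ almost surely, and we conclude by bounded convergence.
\end{proof}

We now turn to $t$-statistics. Take $n=\nu+1\ge2$ independent observations from a centered normal distribution on $\R^m$. Assume that its variances $\sigma_j^2$ are positive and that its covariance has rank at most $d$. With $\bar X_j$ and $s_j^2$ the sample mean and the unbiased sample variance of coordinate $j$, let
\[
T_j=\sqrt n\,\bar X_j/s_j,\qquad Z_j=\sqrt n\,\bar X_j/\sigma_j~.
\]
Choose unit vectors $v_1,\dots,v_m\in\R^d$ whose Gram matrix is the correlation matrix. Two-sided statements follow by appending the vectors $-v_j$, which leaves the rank unchanged.

\begin{theorem}
\label{theo:compare}
If $d\le\nu+1$, then for all $a>0$
\begin{equation}
\label{eq:sphere}
\E f\big(\{j:T_j>a\}\big)\le\E f\Big(\Big\{j:\ip{\theta_{\nu+1}}{v_j}>\frac{a}{\sqrt{\nu+a^2}}\Big\}\Big)~.
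\end{equation}
For every $d$ and all $b>0$,
\begin{equation}
\label{eq:gauss}
\E f\Big(\Big\{j:\frac{\chi_{\nu+1}T_j}{(\nu+T_j^2)^{1/2}}>b\Big\}\Big)\le\E f\big(\{j:Z_j>b\}\big)~.
\end{equation}
\end{theorem}
\begin{proof}
Let $N=\max(n,d)$ and let $G$ be as in Theorem~\ref{theo:caps}. The vector of observations of coordinate $j$ can be realized as $\sigma_jx_j$ with $x_j=Gv_j$. With $e=(1,\dots,1)/\sqrt n$, we have the classical identity
\begin{equation}
\label{eq:cosine}
T_j/(\nu+T_j^2)^{1/2}=\ip{e}{\hat x_j}~.
\end{equation}
The law of $G$ is invariant under rotations of $\R^n$, so we can replace $e$ by $\theta_n$ without changing the joint law of these variables. If $d\le n$, then $N=n$ and \eqref{eq:sphere} is Theorem~\ref{theo:caps}. For \eqref{eq:gauss}, apply Theorem~\ref{theo:caps} with $u=b/\chi_N$ and average over $\chi_N$. Indeed, $\chi_N\theta_N$ is a standard Gaussian vector, and its first $n$ coordinates are distributed as $\chi_n\theta_n$.
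\end{proof}

With $f(S)=\mathbf 1\{S\ne\emptyset\}$, inequality \eqref{eq:sphere} bounds the tail of $\max_jT_j$ by the volume of a tube around the $v_j$. With $f(S)=-\mathbf 1\{|S|=m\}$, it gives the reverse inequality for $\min_jT_j$. Also, if $G$ has $\nu$ rows, the Gram matrix of the $\hat x_j$ is distributed as the sample correlation matrix. So the proof of \eqref{eq:gauss} shows that the plug-in estimate of $P[\max_jZ_j>b]$, which is what the Gaussian multiplier bootstrap computes, has mean at most the true value.

The next theorem answers the question of the abstract. For a single statistic the answer is due to \citet{Wallace59}, who proved that, for $a>0$ and $\nu>\frac12$,
\begin{equation}
\label{eq:wallace}
P\Big[Z_1>\sqrt{\nu\log(1+\tfrac{a^2}{\nu})}\Big]\le P[T_1>a]\le P\Big[Z_1>\sqrt{(\nu-\tfrac12)\log(1+\tfrac{a^2}{\nu})}\Big]~.
\end{equation}
\citet{Orabona15} applies the same substitution to the Mills ratio.\footnote{The Gaussian tail estimates that close the proof of Theorem~1 there omit a factor $\sqrt{2\pi}$, so the constants of that theorem need correcting. Nothing here depends on it.} For general maxima, the results that I know are approximations. \citet{Worsley94} computes the expected Euler characteristic of the excursion sets of smooth $t$-fields. \citet{Imai26} gives an asymptotically valid correction, and shows that matching the marginal distributions alone can fail. The bound below has no remainder term and needs no smoothness.

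\begin{theorem}
\label{theo:main}
Let $1\le d\le\nu$ and $a>0$. Let $B$ have the Beta distribution with parameters $\frac d2$ and $\frac{\nu+1-d}{2}$, and define $b_d(a)>0$ by
\[
P\big[\chi_d^2>b_d(a)^2\big]=P\Big[B>\frac{a^2}{\nu+a^2}\Big]~.
\]
Then, for every $m$ and every covariance of rank at most $d$,
\[
P\Big[\max_jT_j>a\Big]\le P\Big[\max_jZ_j>b_d(a)\Big],
\]
and no number larger than $b_d(a)$ has this property. Moreover, if $d\ge2$,
\begin{equation}
\label{eq:log}
b_d(a)^2\ge(\nu+1-d)\log\Big(1+\frac{a^2}{\nu}\Big),
\end{equation}
and the ratio of the two sides tends to $1$ as $a\to\infty$.
\end{theorem}
\begin{proof}
Write $u=a/\sqrt{\nu+a^2}$, $b=b_d(a)$ and $M=\max_j\ip{\theta_d}{v_j}\le1$. The projection of $\theta_n$ on $\R^d$ is distributed as $\sqrt B\,\theta_d$. By \eqref{eq:sphere},
\[
P\Big[\max_jT_j>a\Big]\le P[\sqrt B\,M>u],\qquad\text{while}\qquad P\Big[\max_jZ_j>b\Big]=P[\chi_dM>b]~.
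\]
Conditioning on $M$, it is enough to show that
\[
\Delta(x):=P[B>u^2x]-P[\chi_d^2>b^2x]\le0\qquad\text{for }x\ge1~.
\]
We know that $\Delta(0)=\Delta(1)=\Delta(\infty)=0$. The ratio of the densities of $B/u^2$ and $\chi_d^2/b^2$ is proportional to $(1-u^2x)^{(n-d)/2-1}e^{b^2x/2}$ on $(0,u^{-2})$, and is zero afterwards. This expression is log-concave if $n-d\ge2$ and increasing if $n-d=1$. So the set $J$ on which the ratio exceeds $1$ is an interval. The function $\Delta$ is strictly decreasing on $J$ and nondecreasing on each side of it. Since $\Delta(0)=\Delta(1)$ and the ratio is not constant on $(0,1)$, the interval $J$ meets $(0,1)$. Suppose that $\Delta(x)>0$ for some $x>1$. Then $J$ also meets $(x,\infty)$, so it contains $[1,x]$. This forces $\Delta(x)<\Delta(1)=0$, a contradiction.

For optimality, let $v_1,v_2,\dots$ be dense in the unit sphere of $\R^d$ and let $m\to\infty$. Then $\max_jZ_j$ increases to a variable distributed as $\chi_d$. The maximum of the variables in \eqref{eq:cosine} increases to the length of the projection of $e$ on $G\R^d$. This subspace is uniform of dimension $d$, so that length is distributed as $\sqrt B$. Hence any admissible threshold $b'$ satisfies $P[\chi_d>b]=P[B>u^2]\le P[\chi_d>b']$, that is, $b'\le b$.

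Lastly, the variable $Y=-(n-d)\log(1-B)$ has density proportional to
\[
\big(1-e^{-y/(n-d)}\big)^{d/2-1}e^{-y/2}~.
\]
For $d\ge2$, its ratio to the density of $\chi_d^2$ is nonincreasing, because $(1-e^{-y})/y$ is. Therefore $P[Y>y]\le P[\chi_d^2>y]$ for all $y$. At $y=(n-d)\log(1+a^2/\nu)$, the left side equals $P[\chi_d^2>b^2]$, which gives \eqref{eq:log}. The logarithms of both tails are asymptotic to $-y/2$, which gives the limit.
\end{proof}

Since $\nu B/(1-B)$ is distributed as Hotelling's $T^2$, the conversion that is exact for that statistic is valid for every family of the same rank. Optimality is meant over all $m$ at a given rank; I do not determine the best threshold for a given $m$.

When the correlations are nonnegative, there is a lower bound of the same form. \citet{Neeman14} shows that, for standard Gaussian vectors with nonnegative scalar correlations, the probability that each lies in a set of prescribed measure is largest for parallel half-spaces. Applied to the events $\{T_j\le a\}$, this extends the left inequality in \eqref{eq:wallace} to maxima. So in that case the coefficient $\nu$ gives a lower bound and, for $2\le d\le\nu$, the coefficient $\nu+1-d$ gives an upper bound.

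No positive threshold works in Theorem~\ref{theo:main} when $d>\nu$, as the example in the next proof shows. A factor of $2$, however, removes every restriction on the rank.

\begin{cor}
\label{cor:anyrank}
For every $m$, every rank, and all $\nu\ge1$ and $a>0$,
\[
P\Big[\max_jT_j>a\Big]\le2\,P\Big[\max_jZ_j>\frac{a}{\sqrt{1+a^2/\nu}}\Big],
\]
and $2$ cannot be replaced by a smaller absolute constant.
\end{cor}
\begin{proof}
Use \eqref{eq:gauss} with $f(S)=\mathbf 1\{S\neq\emptyset\}$ and $b=a/\sqrt{1+a^2/\nu}$. Its left side is at least $P[\max_jT_j>a]\,P[\chi_{\nu+1}^2\ge\nu]$. The median of $\chi_k^2$ exceeds $k-\frac23$ \citep{ChenR86}, so the last factor is at least $\frac12$.

Now take $d=\nu+1$ and $v_1,v_2,\dots$ dense in the unit sphere. Then $G$ is almost surely invertible, and \eqref{eq:cosine} shows that $P[\max_jT_j>a]\to1$ as $m\to\infty$. Meanwhile $P[\max_jZ_j>b]\to P[\chi_{\nu+1}>b]$, and this tends to $\frac12$ if we let first $a\to\infty$ and then $\nu\to\infty$.
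\end{proof}

I end with the problem that motivated \citet{Orabona15}. Conjecture~1 of \citet{AuerCF02} states that $P[T_1\ge a]\le e^{-a^2/4}$ for $0\le a\le\sqrt{2(\nu+1)}$. In that range, then, estimating the variance should cost no more than doubling it. The same is true for maxima, as long as the rank is at most a fixed fraction of the sample size.

\begin{cor}
If $2\le d\le(\nu+1)/12$ and $0<a\le\sqrt{2(\nu+1)}$, then for every $m$ and every covariance of rank at most $d$,
\[
P\Big[\max_jT_j>a\Big]\le P\Big[\sqrt2\,\max_jZ_j>a\Big]~.
\]
\end{cor}
\begin{proof}
By Theorem~\ref{theo:main}, we only need $(n-d)\log(1+a^2/\nu)\ge a^2/2$. The left side is concave in $a^2$ and vanishes at $0$, so it suffices to check $a^2=2n$. There it is at least $\frac{11}{12}\,n\log3$, which exceeds $n$ because $\log3>\frac{12}{11}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Amelunxen et~al.(2017)]{AmelunxenLW17}
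D.~Amelunxen, M.~Lotz, and J.~Walvin.
\newblock Effective condition number bounds for convex regularization.
\newblock arXiv:1707.01775, 2017.

\bibitem[Auer et~al.(2002)]{AuerCF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
\newblock Finite-time analysis of the multiarmed bandit problem.
\newblock \emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Chen and Rubin(1986)]{ChenR86}
J.~Chen and H.~Rubin.
\newblock Bounds for the difference between median and mean of gamma and Poisson distributions.
\newblock \emph{Statistics \& Probability Letters}, 4:281--283, 1986.

\bibitem[G\"otze et~al.(2019)]{GotzeKZ19}
F.~G\"otze, Z.~Kabluchko, and D.~Zaporozhets.
\newblock Grassmann angles and absorption probabilities of Gaussian convex hulls.
\newblock arXiv:1911.04184, 2019.

\bibitem[Imai(2026)]{Imai26}
S.~Imai.
\newblock Satterthwaite-type approximation for suprema of Studentized empirical processes.
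\newblock arXiv:2612.45061, 2026.

\bibitem[Johnstone and Siegmund(1989)]{JohnstoneS89}
I.~Johnstone and D.~Siegmund.
\newblock On Hotelling's formula for the volume of tubes and Naiman's inequality.
\newblock \emph{Annals of Statistics}, 17:184--194, 1989.

\bibitem[Neeman(2014)]{Neeman14}
J.~Neeman.
\newblock A multidimensional version of noise stability.
\newblock \emph{Electronic Communications in Probability}, 19, 2014.

\bibitem[Orabona(2015)]{Orabona15}
F.~Orabona.
\newblock A simple expression for Mill's ratio of the Student's $t$-distribution.
\newblock arXiv preprint, February 2015.

\bibitem[Wallace(1959)]{Wallace59}
D.~L. Wallace.
\newblock Bounds on normal approximations to Student's and the chi-square distributions.
\newblock \emph{Annals of Mathematical Statistics}, 30:1121--1130, 1959.

\bibitem[Worsley(1994)]{Worsley94}
K.~J. Worsley.
\newblock Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields.
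\newblock \emph{Advances in Applied Probability}, 26:13--42, 1994.

\end{thebibliography}

\end{document}
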